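\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Fn}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\Sn}[1]{\lVert #1\rVert_{\mathrm S}}
\newcommand{\Ln}[1]{\lVert #1\rVert_{\mathrm{line}}}
\newcommand{\Rn}[1]{\lVert #1\rVert_{2,\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bd}{\bar d}
\newcommand{\bp}{\bar p}
\newcommand{\smin}{\sigma^\star_{\min}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\bbE}{\mathbb E}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Entrywise Error Bounds for Ranking with\\ Heterogeneous Preferences, One User at a Time}
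\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Euclidean and entrywise error bounds of Fan, Kwon and Zhu (2025) for nuclear norm regularized estimation in a Bradley--Terry--Luce model with user-specific scores. Their argument passes through a nonconvex factorization and a leave-one-out analysis of gradient descent. We use convex minimizers only. Subtracting two optimality conditions shows that one additional row or column of data moves the minimizer very little, and an induction on the number of users finishes the proof. The result is also stronger: the condition number disappears from the assumptions and from both bounds, and the minimizer is unique and has exactly the sieve rank. Asymptotic normality of the debiased aggregated score gap follows from the same lemma.
\end{abstract}

\section{Introduction}\label{sec:intro}

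Pairwise comparisons are a basic source of information about preferences, and the Bradley--Terry--Luce (BTL) model \citep{bradley1952,luce1959} is the standard way to turn them into scores. When users disagree, the scores form a matrix with one row per user, and low-rank structure allows the rows to be learned jointly \citep{park2015,negahban2018}. Ranking the items for a particular user then calls for control of every entry of the estimation error. \citet{fan2025} obtained such control by fitting the matrix of comparison probabilities with nuclear norm regularized least squares and inverting the logistic link. Their main theorem (Theorem~4.1 there) gives Euclidean and entrywise bounds for this estimator, and their inference procedures are built on it.

Their proof adapts the \emph{nonconvex surrogate} method of \citet{chen2020}, which builds on \citet{ma2020}. Gradient descent is run on a factorized objective, starting from the truth, together with one leave-one-out copy for each row and column. Several error bounds, each up to a rotation, are propagated along these trajectories. An iterate with a very small gradient is then selected and shown to be close to the convex solution. The last stage occupies Appendix~G of \citet{fan2025}. The trajectory bounds are stated in their Appendix~H, which refers to \citet{chen2020} for the method of proof. As far as we know, this has been the only route to the theorem.

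This paper proves the theorem by \emph{revealing the users one at a time}. The proof consists of three lemmas and a short induction. There is no factorized objective, gradient descent, alignment of rotations, or transfer between two notions of solution. Apart from textbook linear algebra and convex analysis, we cite only two general concentration inequalities. The largest singular value of the signal plays no role in the induction, so the condition number drops out of the result.

Several ingredients come from earlier work. Leave-one-out comparison of exact convex minimizers is familiar from algorithmic stability \citep{bousquet2002} and robust regression \citep{elkaroui2013}, and \citet{xia2026} use it in the homogeneous BTL model. Replacing one row or column of the loss by its population version is the device of \citet{ma2020}, \citet{ding2020} and \citet{chen2020}. The tangent space decomposition and the injectivity of sampling on that space are due to \citet{candes2009}, and we prove the latter as \citet{gross2011} and \citet{recht2011} do. The closest relative of our stability lemma is the comparison of convex and nonconvex solutions in \citet{chen2020}, adapted as Lemma~G.1 of \citet{fan2025}. That comparison is applied to a polynomially small residual. Our contributions are a version that tolerates the residual produced by a whole row or column of data, and the induction that this makes possible.

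Other recent advances concern different estimators. \citet{cui2026} streamline the analysis of factorized gradient descent by exhibiting a locally strongly convex reformulation. For noiseless completion, \citet{ding2020}, \citet{hariri2026} and \citet{yan2026} prove exact recovery by nuclear norm minimization without dependence on the condition number. In that setting the solution to be certified is the true matrix, whereas here it depends on all of the data.

Section~\ref{sec:model} sets out the model and the estimator, and Section~\ref{sec:strategy} explains the method. Section~\ref{sec:bounds} states the error bounds, and Section~\ref{sec:UQ} gives an application to inference. The appendix contains complete proofs.

We write $\norm{\cdot}$, $\Fn{\cdot}$, $\norm{\cdot}_*$ and $\norm{\cdot}_\infty$ for the operator, Frobenius, nuclear and entrywise maximum norms, and $\circ$ for the entrywise product. A \emph{line} is a row or a column. The largest Euclidean norm of a row of $Z$ is $\Rn{Z}$, and that of a line is $\Ln{Z}$; thus $\Ln{Z}\le\Fn{Z}$. For a set $A$ of positions, $Z_A$ agrees with $Z$ on $A$ and vanishes elsewhere. The relations $x\lesssim y$ and $x\ll y$ mean $x=O(y)$ and $x=o(y)$ as the dimensions grow, and $[n]=\{1,\dots,n\}$.

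\section{Model}\label{sec:model}

The model and the estimator are those of \citet{fan2025}. The score matrix $\Theta^\star\in\mathbb R^{d_1\times d_2}$ has one row per user and one column per item. Index the item pairs $j<j'$ by $k=k(j,j')\in[n]$, and put
\[
n=d_2(d_2-1)/2,\qquad \bd=d_1+n,\qquad m=\min\{d_1,n\}.
\]
The score gaps and the comparison probabilities form the $d_1\times n$ matrices with entries
\[
M^\star_{ik}=\Theta^\star_{ij}-\Theta^\star_{ij'},\qquad P_{ik}=\sigma(M^\star_{ik}),\qquad\text{where }\sigma(x)=1/(1+e^{-x}).
\]

\begin{assumption}[Scores]\label{asp:scores}
Each row of $\Theta^\star$ sums to zero, and $\norm{\Theta^\star}_\infty\lesssim1$.
\end{assumption}

\begin{assumption}[Sampling and choices]\label{asp:sampling}
The variables $\delta_{ik}\sim\mathrm{Bernoulli}(p_i)$ and $y_{ik}\sim\mathrm{Bernoulli}(P_{ik})$ are all independent, and $y_{ik}$ is observed when $\delta_{ik}=1$. Moreover $\max_ip_i\lesssim\min_ip_i$. We write $\bp$ for the average of the $p_i$.
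\end{assumption}

\begin{assumption}[Sieve approximation]\label{asp:sieve}
We have $P=L^\star+\cE$, where $L^\star=\Lambda\Phi^\top$ has rank $R$, $\Lambda\in\mathbb R^{d_1\times R}$ and $\Phi\in\mathbb R^{n\times R}$. Let $\smin$ be the $R$th singular value of $L^\star$.
\begin{enumerate}
\item[i)] $\norm{\cE}_\infty\ll\max\{d_1,n\}^{-1/2}$.
\item[ii)] The entries of $\Lambda$ and $\Phi$ are bounded. The matrices $S_\Lambda=\Lambda^\top\Lambda/d_1$ and $S_\Phi=\Phi^\top\Phi/n$ have bounded operator norms and condition numbers at most $\mu$.
\item[iii)] $\displaystyle \frac{\bd^2\,\mu R\log\bd}{\bp\,m\,(\smin)^2}\ll1$ \ and \ $\displaystyle\frac{\mu R}{m}\sqrt{\frac{\bd\log^2\bd}{\bp}}\ll1$.
\end{enumerate}
\end{assumption}

Let $\kappa=\norm{L^\star}/\smin\ge1$. Assumption~3.1 of \citet{fan2025} requires the two conditions in iii) with their left sides multiplied by $\kappa^4$ and $\kappa^2$, respectively. Their hypotheses therefore imply ours.

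The estimator is defined by
\begin{gather}
\widehat L\in\argmin_{L\in\mathbb R^{d_1\times n}}\ \frac12\sum_{i,k}\frac{\delta_{ik}}{p_i}(y_{ik}-L_{ik})^2+\lambda\norm{L}_*,\label{eq:Lhat}\\
\widehat M_{ik}=\sigma^{-1}(\widehat L_{ik}),\qquad
\widehat\Theta_{ij}=\frac1{d_2}\Big(\sum_{j'>j}\widehat M_{i,k(j,j')}-\sum_{j'<j}\widehat M_{i,k(j',j)}\Big).\label{eq:Thetahat}
\end{gather}

\section{Proof Strategy}\label{sec:strategy}

\subsection{The obstacle to a direct leave-one-out argument}

To bound one line of $\widehat L-L^\star$, it is natural to compare $\widehat L$ with the minimizer obtained when the data on that line are replaced by the truth. The objective \eqref{eq:Lhat} is not strongly convex, so the two minimizers need not be close. They are close if one of them is known to be low-rank and incoherent, but this is essentially what we want to prove. The nonconvex surrogate breaks the circle by induction along an algorithm that starts at the truth.

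\subsection{Sequential revelation as a solution}\label{sec:reveal}

We use induction on the amount of data. Put $W_{ik}=\delta_{ik}/p_i$. For a rectangle $A=I\times J\subseteq[d_1]\times[n]$, let $L^A$ minimize
\begin{equation}\label{eq:partial}
\frac12\sum_{(i,k)\in A}W_{ik}(y_{ik}-L_{ik})^2+\frac12\sum_{(i,k)\notin A}(L^\star_{ik}-L_{ik})^2+\lambda\norm{L}_*,
\end{equation}
and write $\Delta^A=L^A-L^\star$. Ties are broken by any rule that uses only the data in $A$. Let $A_t=[t]\times[n]$ be the rectangle of the first $t$ users. The problem for $A_0=\emptyset$ has an explicit solution, and the problem for $A_{d_1}$ is \eqref{eq:Lhat}.

Let $\cA$ be the family of rectangles $A_t$ and $A_t\setminus\ell$, where $0\le t\le d_1$ and $\ell$ is a line. A \emph{step} is a pair $(A,A')$ joined by one of the two arrows in
\begin{equation}\label{eq:steps}
A_{t-1}\setminus\ell\ \longrightarrow\ A_t\setminus\ell\ \longrightarrow\ A_t\qquad(1\le t\le d_1).
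\end{equation}
There are at most $2\bd^2$ steps. In each of them $A\subseteq A'$, and $A'\setminus A$ lies in a single line.

The argument rests on two facts, valid at a suitable scale $\tau$. First, the error is at most $\tau$ on a line that carries no data (Lemma~\ref{lem:structure}). Second, if the error is at most $4\tau$ on every line, then a step moves the minimizer by at most $\tau$ in Frobenius norm (Lemma~\ref{lem:step}). Both need a crude bound on $\Delta^A$, which each step preserves.

Suppose that all line errors are at most $3\tau$ at the left end of \eqref{eq:steps}. They are then at most $4\tau$ in the middle. On the line $\ell$ itself, the error is at most $\tau$ in the middle, and hence at most $2\tau$ at the right end. But the right end does not depend on $\ell$, so \emph{all} of its line errors are at most $2\tau$. Going back along the second arrow improves the bound in the middle to $3\tau$. Thus errors do not accumulate as users are added.

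\section{Euclidean and Entrywise Error Bounds}\label{sec:bounds}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:scores}--\ref{asp:sieve} hold, and let $\lambda=C_\lambda\sqrt{\bd/\bp}$ for a sufficiently large constant $C_\lambda$. With probability $1-O(\bd^{-10})$, the minimizer $\widehat L$ is unique and has rank $R$, and
\[
\frac{\Fn{\widehat\Theta-\Theta^\star}}{\sqrt{d_1d_2}}\lesssim\sqrt{\frac{R\bd}{\bp\,d_1d_2^2}},\qquad
\norm{\widehat\Theta-\Theta^\star}_\infty\lesssim\frac{\mu R}{m}\sqrt{\frac{\bd\log\bd}{\bp}}.
\]
\end{theorem}

Theorem~4.1 of \citet{fan2025} has the same estimator, tuning parameter and probability, with these two bounds multiplied by $\kappa$ and $\kappa^2$. It is therefore a consequence of Theorem~\ref{thm:main}. The difference matters in a sieve model, where $\kappa$ may grow with $R$. For example, when $d_1$ and $d_2^2$ are of the same order, the entrywise rate is $\mu R\sqrt{\log\bd/(\bp\bd)}$, and the spectrum of $L^\star$ enters only through the lower bound on $\smin$ in Assumption~\ref{asp:sieve}.

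\section{Uncertainty Quantification}\label{sec:UQ}

\citet{fan2025} return to their gradient descent iterates to prove a central limit theorem for the aggregated score gap (Theorem~5.1 and Proposition~5.2 there). The minimizers $L^A$ replace the iterates in that argument as well. Their one-step Newton--Raphson estimator and its variance formulas are
\[
\widehat M^{\mathrm{NR}}_{ik}=\widehat M_{ik}+W_{ik}\frac{y_{ik}-\sigma(\widehat M_{ik})}{\sigma'(\widehat M_{ik})},\quad
v_k^\star=\frac1{d_1^2}\sum_{i}\frac{W_{ik}^2}{\sigma'(M^\star_{ik})},\quad
\widehat v_k=\frac1{d_1^2}\sum_i\frac{1}{p_i\,\sigma'(\widehat M_{ik})}.
\]

\begin{theorem}\label{thm:clt}
In the setting of Theorem~\ref{thm:main}, suppose also that $(\mu R/m)^2\,\bd\log\bd/\bp\ll(\bp d_1)^{-1/2}$. Then, for any given pair $k$,
\[
(v_k^\star)^{-1/2}\,\frac1{d_1}\sum_{i=1}^{d_1}\big(\widehat M^{\mathrm{NR}}_{ik}-M^\star_{ik}\big)\overset{\mathrm d}{\longrightarrow}\mathcal N(0,1),
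\]
and the same holds with $\widehat v_k$ in place of $v_k^\star$.
\end{theorem}

The additional condition is theirs with a factor $\kappa^2$ removed. We do not revisit their inference for individual preferences and ranks, which requires separate spectral and bootstrap arguments.

\newpage
\appendix
\begin{center}{\LARGE\bf APPENDIX}\end{center}

Section~\ref{app:prelim} fixes notation and lists the standard facts that we use. Section~\ref{app:proofs} proves the two theorems. Throughout, $\bd$ is sufficiently large.

\section{Preliminaries}\label{app:prelim}

\paragraph{Scales.}
Let $U^\star\Sigma^\star V^{\star\top}$ be a compact singular value decomposition (SVD) of $L^\star$, and set
\[
a=\max\{\Rn{U^\star},\Rn{V^\star}\},\qquad \tau=\lambda a\sqrt{\log\bd}.
\]
The entries of $P$ are bounded away from $0$ and $1$, and $\norm{\cE}_\infty\le\bd^{-1/2}$. So the entries of $L^\star$ are bounded below by a positive constant, and $d_1n\lesssim\norm{L^\star}^2\le d_1n\norm{S_\Lambda}\norm{S_\Phi}$. This forces $\norm{S_\Lambda}\gtrsim1$, whence $\norm{S_\Lambda^{-1}}\lesssim\mu$. The diagonal entries of $U^\star U^{\star\top}=\Lambda S_\Lambda^{-1}\Lambda^\top/d_1$ are thus $O(\mu R/d_1)$, and they sum to $R$. The same reasoning applies to $V^\star$, so
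\begin{equation}\label{eq:a}
R/m\le a^2\lesssim\mu R/m.
\end{equation}
The two conditions in Assumption~\ref{asp:sieve}~iii) now give
\begin{equation}\label{eq:small}
\sqrt{\bd}\,\tau\ll\smin\qquad\text{and}\qquad\tau^2/\lambda=\lambda a^2\log\bd\ll1.
\end{equation}
Since $a\ge\bd^{-1/2}$ and $\lambda a\ge\bp^{-1/2}$, it follows that
\begin{equation}\label{eq:scales}
1\le2\lambda a\le\tau\ll\lambda\ll\smin,\qquad a\tau\ll1,\qquad
\frac{\log\bd}{\bp\bd}\le\frac{a^2\log\bd}{\bp}\le(a\tau)^2\ll1.
\end{equation}

\paragraph{Linear algebra.}
The Schur multiplier norm $\Sn{Z}=\max_{\norm{X}\le1}\norm{X\circ Z}$ satisfies the classical inequalities
\begin{equation}\label{eq:schur}
\Sn{X_1X_2^\top}\le\Rn{X_1}\Rn{X_2},\qquad \norm{Z}_\infty\le\Sn{Z}\le\Fn{Z}.
\end{equation}
Indeed, if $f_r$ and $g_r$ are the columns of $X_1$ and $X_2$, then $u^\top(X\circ X_1X_2^\top)v=\sum_r(u\circ f_r)^\top X(v\circ g_r)$, and Cauchy--Schwarz gives the first bound. For the other two, take $X=e_ie_k^\top$ and write $Z=ZI$, respectively.

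A matrix $L$ with compact SVD $U\Sigma V^\top$ has tangent space $T=\{UX_1^\top+X_2V^\top\}$, and the projection onto its complement is $\cP_{T^\perp}Z=(I-UU^\top)Z(I-VV^\top)$. We write $T^\star$ for the tangent space of $L^\star$. Taking $X_1=Z^\top U$ and $X_2=(I-UU^\top)ZV$, we can write every $Z\in T$ as
\begin{equation}\label{eq:rep}
Z=UX_1^\top+X_2V^\top\quad\text{with}\quad\Fn{X_1},\Fn{X_2}\le\Fn{Z}.
\end{equation}
Also $\Fn{\cP_T(e_ie_k^\top)}^2\le\Rn{U}^2+\Rn{V}^2$. The subgradients of the nuclear norm at $L$ are the matrices $UV^\top+Z$ with $Z\in T^\perp$ and $\norm{Z}\le1$. If $Q$ is such a subgradient, then $L$ is obtained from $L+\lambda Q$ by replacing each singular value $s$ with $(s-\lambda)_+$ \citep[Theorem~2.1]{cai2010}. Restricting a matrix to a rectangle does not increase its operator norm.

\paragraph{Concentration.}
Each of the following bounds holds with probability at least $1-\bd^{-12}$, with an absolute implied constant.
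\begin{itemize}
\item \citet[Theorem~6.1.1]{tropp2015}. Let $S_j$ be independent centered matrices whose two dimensions sum to at most $\bd^2$. Suppose that $\norm{S_j}\le K$, and that $\sum_j\bbE S_jS_j^\top$ and $\sum_j\bbE S_j^\top S_j$ have norm at most $v$. Then
\begin{equation}\label{eq:bernstein}
\Big\lVert\sum\nolimits_jS_j\Big\rVert\lesssim\sqrt{v\log\bd}+K\log\bd.
\end{equation}
\item \citet[Corollary~3.12 and Remark~3.13]{bandeira2016}, applied to the symmetric dilation. Let $X\in\mathbb R^{d_1\times n}$ have independent centered entries, bounded by $K$ and with variances at most $v$. Then
\begin{equation}\label{eq:bvh}
\norm{X}\lesssim\sqrt{v\bd}+K\sqrt{\log\bd}.
\end{equation}
\end{itemize}

\section{Proofs of Main Results}\label{app:proofs}

Define $H_{ik}=W_{ik}-1$ and $E_{ik}=W_{ik}(y_{ik}-L^\star_{ik})$. The optimality condition for \eqref{eq:partial} is
\begin{equation}\label{eq:kkt}
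\Delta^A+\lambda Q^A=(E-H\circ\Delta^A)_A,\qquad Q^A\in\partial\norm{L^A}_*.
\end{equation}
The quadratic part of that objective defines the seminorm
\[
\norm{Z}_A^2=\sum_{(i,k)\in A}W_{ik}Z_{ik}^2+\sum_{(i,k)\notin A}Z_{ik}^2=\ip{Z+H_A\circ Z}{Z}.
\]
Call a rectangle $A\in\cA$ \emph{good} if $\Sn{\Delta^A}\le1$ and $\Ln{\Delta^A}\le4\tau$.

\subsection{Technical lemmas}

The first lemma contains all the probability needed for Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:event}
With probability $1-O(\bd^{-10})$, the following statements hold.
\begin{enumerate}
\item[i)] $\norm{H},\norm{E}\le\lambda/8$, and every line of $W$ sums to at most $2\bd$.
\item[ii)] $\norm{Z}_A^2\ge\frac12\Fn{Z}^2$ for all $A\in\cA$ and $Z\in T^\star$.
\item[iii)] Let $(A,A')$ be any step such that $\norm{\Delta^A}_\infty\le1$ and the compact SVD $L^A=U\Sigma V^\top$ has $\Rn{U},\Rn{V}\le2a$. Let $T$ be the tangent space of $L^A$. Then
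\[
B\coloneqq(E-H\circ\Delta^A)_{A'\setminus A}\quad\text{satisfies}\quad\Fn{\cP_TB}\le\tau/6.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The implied constants in this proof do not depend on $C_\lambda$, and we use \eqref{eq:scales} freely. The pairs $(H_{ik},E_{ik})$ are independent with means $(0,\cE_{ik})$. Their absolute values and second moments are $O(1/\bp)$.

i) By \eqref{eq:bvh}, both $\norm{H}$ and $\norm{E-\cE}$ are $O(\sqrt{\bd/\bp})$. Since $\norm{\cE}\le\Fn{\cE}\le\sqrt{\bd}$, the first claim holds for large $C_\lambda$. By \eqref{eq:bernstein}, each line sum of $H$ is $O(\sqrt{\bd\log\bd/\bp}+\log\bd/\bp)=o(\bd)$.

ii) Regard $\phi_{ik}=\cP_{T^\star}(e_ie_k^\top)$ as a vector. Then $\norm{\phi_{ik}}^2\le2a^2$ and $\sum_{i,k}\phi_{ik}\phi_{ik}^\top\preceq I$. On $T^\star$, the difference $\norm{Z}_A^2-\Fn{Z}^2$ is the quadratic form of $\sum_{(i,k)\in A}H_{ik}\phi_{ik}\phi_{ik}^\top$. This matrix has norm $o(1)$ by \eqref{eq:bernstein} with $K,v\lesssim a^2/\bp$.

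iii) Condition on the data in $A$. This fixes $\Delta^A$ and $T$, and determines whether the hypotheses hold. If they do, then $\cP_TB=\sum B_{ik}\cP_T(e_ie_k^\top)$ is a sum of at most $\bd$ independent vectors, and $\Fn{\cP_T(e_ie_k^\top)}^2\le8a^2$. Its mean has norm at most $\Fn{\cE_{A'\setminus A}}\le1$. Applying \eqref{eq:bernstein} to the centered sum, with $K\lesssim a/\bp$ and $v\lesssim a^2\bd/\bp$, gives
\[
\Fn{\cP_TB}\lesssim1+a\sqrt{\bd\log\bd/\bp}+a\log\bd/\bp\lesssim\tau/C_\lambda.
\]

A union bound over the $O(\bd^2)$ lines, rectangles and steps completes the proof.
\end{proof}

The next two lemmas are deterministic statements on the event of Lemma~\ref{lem:event}.

\begin{lemma}[Structure of a minimizer]\label{lem:structure}
Let $A\in\cA$ satisfy $\Sn{\Delta^A}\le1$. Let $L^A$ have compact SVD $U\Sigma V^\top$ and tangent space $T$. Then:
\begin{enumerate}
\item[i)] $L^A$ has rank $R$, $\norm{\Sigma^{-1}}\le2/\smin$, $\norm{\Delta^A}\le2\lambda$ and $\norm{Q^A-UV^\top}\le1/4$.
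\item[ii)] On each line disjoint from $A$, the Euclidean norm of $\Delta^A$ is at most $\tau$.
\end{enumerate}
If $A$ is good, then also:
\begin{enumerate}
\item[iii)] $\Rn{U},\Rn{V}\le2a$ and $\Sn{\Delta^A}\le14a\tau$.
\item[iv)] $\norm{Z}_{A'}^2\ge\frac14\Fn{Z}^2$ for all $A'\in\cA$ and $Z\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the superscript $A$, and let $G=(E-H\circ\Delta)_A$. Then $\norm{G}\le\norm{E}+\norm{H}\Sn{\Delta}\le\lambda/4$.

i) By \eqref{eq:kkt}, $L+\lambda Q=L^\star+G$. If $\sum_js_ju_jv_j^\top$ is a compact SVD of this matrix, with $s_1\ge s_2\ge\cdots$, then
\[
L=\sum_j(s_j-\lambda)_+\,u_jv_j^\top,\qquad\lambda Q=\sum_j\min\{s_j,\lambda\}\,u_jv_j^\top.
\]
Weyl's inequality gives $s_R\ge\smin-\lambda/4$ and $s_j\le\lambda/4$ for $j>R$. The claims follow, since $\lambda\ll\smin$ and $\Delta=G-\lambda Q$.

ii) We have $\lambda Q=(L^\star+G)N$, where $N=\sum_j\min\{1,\lambda/s_j\}v_jv_j^\top$ has norm at most one. Hence $\norm{L^\star N}\le2\lambda$. If row $i$ is disjoint from $A$, then $e_i^\top G=0$, and so
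\[
e_i^\top\Delta=-e_i^\top L^\star N=-(e_i^\top U^\star)\,U^{\star\top}L^\star N.
\]
This has norm at most $2\lambda a\le\tau$. For columns, transpose the argument.

iii) Put $\Pi=I-U^\star U^{\star\top}$. Then $\Rn{\Pi\Delta}\le4\tau+2\lambda a\le5\tau$, and $\Pi\Delta=\Pi U\Sigma V^\top$. Therefore $U'\coloneqq\Pi U=\Pi\Delta V\Sigma^{-1}$ satisfies, by \eqref{eq:small},
\[
\Rn{U'}\le\epsilon\coloneqq10\tau/\smin\ll\bd^{-1/2}\le a.
\]
The same bound holds for $V'\coloneqq(I-V^\star V^{\star\top})V$. Thus $\Rn{U},\Rn{V}\le a+\epsilon\le2a$. Applying \eqref{eq:schur} to $\Delta=U^\star(\Delta^\top U^\star)^\top+(\Pi\Delta V)V^\top$ gives $\Sn{\Delta}\le a\cdot4\tau+5\tau\cdot2a$.

iv) Write $Z$ as in \eqref{eq:rep}, and put $Z'=U'X_1^\top+X_2V'^\top$, so that $Z-Z'\in T^\star$. By the bound on the line sums of $W$,
\[
\sum_{i,k}(1+W_{ik})(Z'_{ik})^2\le2\epsilon^2\sum_{i,k}(1+W_{ik})\big(\norm{e_k^\top X_1}^2+\norm{e_i^\top X_2}^2\big)\le12\bd\epsilon^2\Fn{Z}^2.
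\]
So $\Fn{Z'}$ and $\norm{Z'}_{A'}$ are both $o(\Fn{Z})$. Lemma~\ref{lem:event}~ii), applied to $Z-Z'$, now yields $\norm{Z}_{A'}\ge(2^{-1/2}-o(1))\Fn{Z}$.
\end{proof}

The point of the last lemma is that it assumes nothing about the new minimizer $L^{A'}$.

\begin{lemma}[Stability under one step]\label{lem:step}
Let $A$ be good, and let $T$ be the tangent space of $L^A$. For every step $(A,A')$, the difference $D=L^{A'}-L^A$ satisfies
\[
\Fn{D}\le\tau,\qquad\norm{\cP_{T^\perp}D}_*\le\tau^2/\lambda,\qquad\text{and}\qquad\Sn{\Delta^{A'}}\le1.
\]
Moreover, $L^A$ is the only minimizer of \eqref{eq:partial}.
\end{lemma}

\begin{proof}
Let $B$ be as in Lemma~\ref{lem:event}~iii), whose hypotheses hold by Lemma~\ref{lem:structure}~iii). Put $D_T=\cP_TD$, $D_\perp=\cP_{T^\perp}D$, and
\[
x=\Fn{D_T},\qquad z=\norm{D_\perp}_*,\qquad b=\Fn{\cP_TB}\le\tau/6.
\]
Subtracting the conditions \eqref{eq:kkt} for $A'$ and $A$ gives $D+H_{A'}\circ D+\lambda(Q^{A'}-Q^A)=B$. Since $A'\setminus A$ is a rectangle and $\Sn{\Delta^A}\le1$, we have $\norm{B}\le\lambda/4$. Taking the inner product with $D$ therefore gives
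\[
\norm{D}_{A'}^2+\lambda\ip{Q^{A'}-Q^A}{D}=\ip{B}{D}\le bx+\lambda z/4.
\]
The subgradient inequalities at $L^{A'}$ and at $L^A$ give
\[
\ip{Q^{A'}}{D}\ge\norm{L^{A'}}_*-\norm{L^A}_*\ge\ip{UV^\top}{D}+z,
\]
while $\ip{Q^A}{D}\le\ip{UV^\top}{D}+z/4$ by Lemma~\ref{lem:structure}~i). Hence
\begin{equation}\label{eq:basic}
\norm{D}_{A'}^2+\lambda z/2\le bx.
\end{equation}
In particular, $\lambda z\le2bx$. Next, $\Sn{D_T}\le4ax$ by \eqref{eq:schur} and \eqref{eq:rep}, so $\norm{H_{A'}\circ D_T}\le\lambda ax/2$. Expand $\norm{D_T+D_\perp}_{A'}^2$, discard $\norm{D_\perp}_{A'}^2$, and use $\ip{D_T}{D_\perp}=0$ and Lemma~\ref{lem:structure}~iv):
\[
bx\ \ge\ \norm{D_T}_{A'}^2+2\ip{H_{A'}\circ D_T}{D_\perp}\ \ge\ \tfrac14x^2-\lambda axz\ \ge\ \big(\tfrac14-2ab\big)x^2.
\]
As $ab\le a\tau\ll1$, we conclude that
\[
x\le5b,\qquad z\le10b^2/\lambda\le\tau^2/\lambda\ll1.
\]
Thus $\Fn{D}\le x+z\le\tau$, and $\Sn{\Delta^{A'}}\le14a\tau+4ax+z\ll1$.

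Finally, the same calculation applies with $A'=A$ and with any minimizer of \eqref{eq:partial} in place of $L^{A'}$. In that case $b=0$, so $D=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event of Lemma~\ref{lem:event}. We show by induction on $t$ that
\begin{equation}\label{eq:induction}
\Sn{\Delta^{A_t\setminus\ell}}\le1\quad\text{and}\quad\Ln{\Delta^{A_t\setminus\ell}}\le3\tau\qquad\text{for every line }\ell.
\end{equation}
For $t=0$ the rectangle is empty, and soft thresholding gives $\Delta^\emptyset=-\lambda U^\star V^{\star\top}$. The two norms are at most $\lambda a^2\ll1$ and $\lambda a\le\tau$.

Assume \eqref{eq:induction} for $t-1$. Lemma~\ref{lem:step}, applied to the first arrow of \eqref{eq:steps}, shows that every $A_t\setminus\ell$ is good. Applied to the second arrow, it then gives $\Sn{\Delta^{A_t}}\le1$ and
\begin{equation}\label{eq:loo}
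\Fn{\Delta^{A_t}-\Delta^{A_t\setminus\ell}}\le\tau\qquad\text{for every line }\ell.
\end{equation}
By Lemma~\ref{lem:structure}~ii), $\Delta^{A_t\setminus\ell}$ has norm at most $\tau$ on $\ell$. So $\Delta^{A_t}$ has norm at most $2\tau$ on $\ell$. Since $\ell$ is arbitrary, $\Ln{\Delta^{A_t}}\le2\tau$, and $A_t$ is good. A second use of \eqref{eq:loo} gives $\Ln{\Delta^{A_t\setminus\ell}}\le3\tau$, which completes the induction.

In particular, $A_{d_1}$ is good. By Lemmas~\ref{lem:structure} and~\ref{lem:step}, $\widehat L$ is unique and has rank $R$, with $\norm{\widehat L-L^\star}\le2\lambda$ and $\norm{\widehat L-L^\star}_\infty\le14a\tau$. The matrix $\widehat L-L^\star$ has rank at most $2R$. Also $\Fn{\cE}\le\sqrt{\bd}\le\lambda$ and $\norm{\cE}_\infty\le\bd^{-1/2}\le a\tau$. Therefore
\begin{equation}\label{eq:Lbounds}
\Fn{\widehat L-P}\le4\lambda\sqrt R,\qquad\norm{\widehat L-P}_\infty\le15a\tau\ll1.
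\end{equation}
All entries of $\widehat L$ and $P$ thus lie in a fixed compact subinterval of $(0,1)$, where $\sigma^{-1}$ is Lipschitz. So $\widehat M-M^\star$ obeys the bounds \eqref{eq:Lbounds} up to a constant factor.

Because the rows of $\Theta^\star$ sum to zero, the averaging in \eqref{eq:Thetahat} maps $M^\star$ to $\Theta^\star$. Each average has fewer than $d_2$ terms, and each entry of $\widehat M-M^\star$ appears in two averages. By Cauchy--Schwarz and \eqref{eq:a},
\[
\Fn{\widehat\Theta-\Theta^\star}^2\le\frac2{d_2}\Fn{\widehat M-M^\star}^2\lesssim\frac{R\bd}{\bp\,d_2},\qquad
\norm{\widehat\Theta-\Theta^\star}_\infty\le\norm{\widehat M-M^\star}_\infty\lesssim\frac{\mu R}{m}\sqrt{\frac{\bd\log\bd}{\bp}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
Let $\varphi=\sigma^{-1}$ and $\omega=\sqrt{d_1/\bp}$. Then $\widehat M^{\mathrm{NR}}_{ik}=\psi_i(\widehat L_{ik})$, where $\psi_i(u)=\varphi(u)+W_{ik}\varphi'(u)(y_{ik}-u)$. Define
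\begin{align*}
\zeta_i&=\psi_i(P_{ik})-M^\star_{ik}=W_{ik}\varphi'(P_{ik})(y_{ik}-P_{ik}),\\
\xi_i&=\psi_i'(P_{ik})=-H_{ik}\varphi'(P_{ik})+W_{ik}\varphi''(P_{ik})(y_{ik}-P_{ik}).
\end{align*}
Both are centered, have variance $O(1/\bp)$, and depend only on the data at $(i,k)$. On any fixed compact subinterval of $(0,1)$, we have $|\psi_i''|\lesssim1+W_{ik}$. Taylor's theorem and \eqref{eq:Lbounds} give
\[
\sum_i\big(\widehat M^{\mathrm{NR}}_{ik}-M^\star_{ik}\big)=\sum_i\zeta_i+\xi^\top(\widehat L-P)e_k+O_{\mathbb P}(d_1a^2\tau^2).
\]
The last term is $o_{\mathbb P}(\omega)$ by \eqref{eq:a} and the additional hypothesis.

For the middle term, let $A$ be $A_{d_1}$ with column $k$ removed. Write $L^A=U\Sigma V^\top$ and $D=\widehat L-L^A$, and split
\[
\xi^\top(\widehat L-P)e_k=\xi^\top(L^A-P)e_k+(U^\top\xi)^\top U^\top De_k+\xi^\top(I-UU^\top)De_k.
\]
The vector $\xi$ is independent of $L^A$. With probability tending to one, the event of Lemma~\ref{lem:event} holds and $A$ is good, so that $L^A$ has rank $R$, $\norm{L^A-P}_\infty\le15a\tau$ and $\Fn{D}\le\tau$. By Chebyshev's inequality conditionally on $L^A$, the first term is $O_{\mathbb P}(a\tau\omega)$, and $\norm{U^\top\xi}=O_{\mathbb P}(\sqrt{R/\bp})$. Since $R\le a^2d_1$, the second term is also $O_{\mathbb P}(a\tau\omega)$. For the third, $\norm{\xi}=O_{\mathbb P}(\omega)$, and Lemma~\ref{lem:step} gives
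\[
\norm{(I-UU^\top)De_k}\le\norm{DVV^\top e_k}+\norm{\cP_{T^\perp}D}\le2a\tau+\tau^2/\lambda\ll1.
\]
All three terms are therefore $o_{\mathbb P}(\omega)$.

Finally, $s^2\coloneqq\sum_i\mathrm{Var}(\zeta_i)=\sum_i\varphi'(P_{ik})/p_i$ is of exact order $\omega^2$. By \eqref{eq:a} and \eqref{eq:scales}, $\bp d_1\to\infty$, so $|\zeta_i|\lesssim1/\bp\ll\omega$. Lindeberg's theorem shows that $s^{-1}\sum_i\zeta_i$ is asymptotically standard normal. The variable $d_1^2v_k^\star$ has mean $s^2$ and variance $O(d_1/\bp^3)=o(s^4)$. Also $d_1^2\widehat v_k=\sum_i\varphi'(\widehat L_{ik})/p_i=(1+o_{\mathbb P}(1))s^2$ by \eqref{eq:Lbounds}. Slutsky's lemma gives both claims.
\end{proof}

\end{document}
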